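# Fastest synchronization with a constant coupling gain: the role of gaps in the leader's spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the standard protocol for leader-follower output synchronization can be made by the choice of its constant coupling gain. The leader has simple eigenvalues on the unit circle. Rates are worst-case over undirected networks whose normalized Laplacian spectrum lies in an interval with endpoint ratio $\kappa$. We show that a scalar multiple of the leader matrix is never an optimal gain if the leader has order at least two. No gain improves its decay exponent by more than a factor of order $\min\{\sqrt\kappa,1/\Delta\}$, where $\Delta$ is the largest gap between the leader's eigenvalues. For regularly distributed eigenvalues, we construct a gain that attains this order. Exact optimal rates are obtained for sinusoidal leaders and for equally spaced eigenvalues. The results are applied to data-driven output synchronization of disturbance-free followers.

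## I. Introduction

Heterogeneous followers are usually synchronized by letting each of them run a copy of the leader $x_r(k+1)=Sx_r(k)$. The copies are coupled through a constant gain matrix $F$, see e.g. [2]. In [1], Jiao, van Waarde, Trentelman, Camlibel and Hirche characterize when the local parts of this protocol can be designed from data. There, $F$ only has to make $S-\lambda F$ stable for the eigenvalues $\lambda$ of a normalized Laplacian, and the Riccati design of [3] is suggested for this purpose.

Optimal rates are known in several related settings. Suppose that $\lambda$ ranges over an interval with endpoint ratio $\kappa$. For single integrators, the best constant gain gives the rate $\sigma=(\kappa-1)/(\kappa+1)$ [4]. Single-input agents are studied in [5], [6], and for a chain of $n$ integrators the rate is at least $\sigma^{1/n}$ [6]. Faster rates are obtained by changing the protocol. One can cycle through Chebyshev step sizes [7], [8], which needs a common clock. One can also add memory, which gives the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [9].

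In the present paper the protocol of [1] is left unchanged, and we ask *which leaders can be followed quickly*. Every leader admits the rate $\sigma$, and no gain that commutes with $S$ does better. A noncommuting gain, however, can use the oscillation of the leader as a clock. Let $s$ be the best factor by which the exponent $\log(1/\sigma)$ can be increased. Under the assumptions stated in the abstract, we prove the following.

- For every leader, $s\le C\min\{\sqrt\kappa,1/\Delta\}$ with an absolute constant $C$. One empty arc in the spectrum therefore bounds the speed-up, however large the order of the leader is.
- For regularly distributed eigenvalues (Definition 2), this order is attained by a real gain. For a leader of large order $r$ with independent uniformly distributed frequencies, $s$ has order $\min\{\sqrt\kappa,r/\log r\}$ with high probability.
- Among leaders of a given order, those with equally spaced eigenvalues are the only fastest ones. For a sinusoid of frequency $\theta\in(0,\pi)$ we compute the optimal rate, and $s\to1+\sin\theta$ as $\kappa\to\infty$.
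- For every leader of order at least two, $s>1$.

To our knowledge, this dependence of the optimal constant gain on the leader's frequencies has not been studied before.

Sections II and III fix the notation and the problem, and Section IV collects known tools. The results are proved in Section V and illustrated in Section VI. Section VII lists what remains open.

## II. Notation and graph theory

### A. Notation

We write $\rho(\cdot)$ for the spectral radius, $v^*$ for the conjugate transpose, $\mathrm i$ for the imaginary unit and $T_m$ for the Chebyshev polynomial of degree $m$. The *gaps* of a finite subset of the unit circle are the lengths of the arcs between cyclically consecutive points. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change from line to line.

### B. Graph theory

A *network* on $N\ge2$ followers consists of a connected undirected graph with weights $a_{ij}$, together with leader weights $g_i\ge0$ that are not all zero. Let $L$ be the Laplacian, $\mathcal D=\operatorname{diag}(d_i)$ the degree matrix and $G=\operatorname{diag}(g_i)$. The matrix
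$$H=(I+\mathcal D+G)^{-1}(L+G)$$
has real positive eigenvalues. Since $I-H$ is nonnegative and primitive, the smallest and largest of them have sum less than two.

Fix $0<\alpha<\beta$ with $\alpha+\beta<2$. Let $\mathcal N$ be the set of networks for which all eigenvalues of $H$ lie in $[\alpha,\beta]$.

The eigenvalues that occur in $\mathcal N$ are dense in $[\alpha,\beta]$. Indeed, given $\lambda\in(\alpha,\beta)$, choose $\lambda'\in(\alpha,\lambda)$ with $\lambda+\lambda'<2$. Set
$$a_{12}=\frac{\lambda-\lambda'}{2-\lambda-\lambda'},\qquad g_1=g_2=\frac{2\lambda'}{2-\lambda-\lambda'},\qquad g_i=\frac{\lambda'}{1-\lambda'}\quad(i>2).$$
With no other edges, the eigenvalues of $H$ are $\lambda$ and $\lambda'$. Now connect the graph by edges of arbitrarily small weight.

## III. Problem formulation

The leader and the followers are
$$x_r(k+1)=Sx_r(k),\qquad y_r=Rx_r,$$
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i=C_ix_i+D_iu_i,$$
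where $S\in\mathbb R^{r\times r}$ and $(R,S)$ is observable. The following assumption from [1] is in force throughout.

**Assumption 1.** The matrix $S$ has $r$ distinct eigenvalues, all of modulus one.

The protocol of [1], [2] is
$$\begin{aligned}v_i(k+1)&=Sv_i(k)+\frac{F}{1+d_i+g_i}\Big(\sum_ja_{ij}\big(v_j(k)-v_i(k)\big)+g_i\big(x_r(k)-v_i(k)\big)\Big),\\ u_i&=K_i(x_i-\Pi_iv_i)+\Gamma_iv_i.\end{aligned}\tag{1}$$
The errors $e_i=v_i-x_r$ satisfy
$$e(k+1)=(I\otimes S-H\otimes F)e(k).\tag{2}$$
The eigenvalues of this system are those of $S-\lambda F$, where $\lambda$ runs through the eigenvalues of $H$. Put
$$\kappa=\frac\beta\alpha,\qquad\sigma=\frac{\kappa-1}{\kappa+1},\qquad\eta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
so that $\cosh\eta=1/\sigma$.

**Definition 1.** The *optimal rate* and the *speed-up* are
$$\gamma(S,\kappa)=\inf_{F\in\mathbb R^{r\times r}}\ \max_{\lambda\in[\alpha,\beta]}\rho(S-\lambda F),\qquad s(S,\kappa)=\frac{\log\gamma(S,\kappa)}{\log\sigma}.$$

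By Section II-B, $\gamma(S,\kappa)$ is the infimum of the rates of (2) that can be guaranteed on $\mathcal N$. Scaling $F$ shows that it depends on the interval only through $\kappa$. The scalar gain $F=2S/(\alpha+\beta)$ has rate $\sigma$, so $s\ge1$.

**Definition 2.** Let $\Delta$ be the largest gap of the spectrum of $S$. For $0<\delta\le2\pi$ and $Q\ge1$, the spectrum is *$(\delta,Q)$-regular* if there is an integer $n\ge1$ such that every half-open arc of length $\delta$ contains between $n$ and $Qn$ eigenvalues. It is *$Q$-regular* if this holds for some $\delta\le Q\Delta$.

For example, a spectrum whose gaps are all at least $\Delta/Q$, with $Q$ an integer, is $Q$-regular.

As in [1], the pair $(A_i,B_i)$ is known only through the data
$$U_{i-}=[u_i(0)\cdots u_i(\tau-1)],\quad X_{i-}=[x_i(0)\cdots x_i(\tau-1)],\quad X_{i+}=[x_i(1)\cdots x_i(\tau)].$$
Let $\Sigma_i$ be the set of pairs that satisfy $X_{i+}=A_iX_{i-}+B_iU_{i-}$.

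**Definition 3.** The data are *informative for output synchronization at rate $\gamma_0\in(0,1)$* if there are $F,K_i,\Pi_i,\Gamma_i$ and $\gamma_1\in(0,\gamma_0)$ with the following property. For all networks in $\mathcal N$, all $(A_i,B_i)\in\Sigma_i$ and all initial states, the signals $v_i-x_r$, $x_i-\Pi_iv_i$ and $y_i-y_r$ are $O(\gamma_1^k)$.

**Problem 1.** Determine how $s(S,\kappa)$ depends on the spectrum of $S$, construct fast gains, and find the rates at which given data are informative.

## IV. Preliminary results

### A. Data informativity

**Proposition 1** ([10, Theorem 16], [1, Proposition 6]).

(a) A gain $K_i$ stabilizes all pairs in $\Sigma_i$ if and only if $K_i=U_{i-}X_{i-}^\dagger$ for a right inverse $X_{i-}^\dagger$ of $X_{i-}$ with $\rho(X_{i+}X_{i-}^\dagger)<1$.

(b) Suppose that, on some network, a protocol (1) makes the three signals in Definition 3 tend to zero for all systems in the sets $\Sigma_i$ and all initial states. Then there are matrices $M_i$ with
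$$X_{i+}M_i=X_{i-}M_iS,\qquad(C_iX_{i-}+D_iU_{i-})M_i=R.\tag{3}$$

### B. Polynomials and harmonic functions

The map $\xi(\lambda)=(\alpha+\beta-2\lambda)/(\beta-\alpha)$ sends $[\alpha,\beta]$ onto $[-1,1]$ and $0$ to $1/\sigma$. Write
$$P_m(\lambda)=\frac{T_m(\xi(\lambda))}{\cosh m\eta}=\prod_{l=0}^{m-1}\Big(1-\frac\lambda{\mu_l}\Big).\tag{4}$$
The zeros $\mu_l$ are real. We use the following classical facts, see e.g. [11] for the first two.

**(F1)** A polynomial $q$ of degree at most $m$ satisfies $|q(0)|\le\cosh(m\eta)\max_{[\alpha,\beta]}|q|$. Equality holds only for multiples of $P_m$.

**(F2)** A trigonometric polynomial $f$ of degree at most $m$ satisfies $\|f'\|_1\le m\|f\|_1$. It also satisfies $|f(\varphi)|\le e^{m|\operatorname{Im}\varphi|}\sup_{\mathbb R}|f|$ for complex $\varphi$.

**(F3)** A positive harmonic function $u$ on the unit disc has the form $u(z)=u(0)+\operatorname{Re}\sum_{n\ge1}u_nz^n$ with $|u_n|\le2u(0)$.

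**(F4)** A positive harmonic function $u$ on the upper half-plane satisfies, for $0<y<Y$,
$$u(\mathrm iY)\ge\frac1\pi\int_{\mathbb R}\frac{Y-y}{(Y-y)^2+\theta^2}\,u(\theta+\mathrm iy)\,d\theta.$$

A gain that commutes with $S$ is diagonal in an eigenbasis of $S$. By (F1) with $m=1$, its rate is at least $\sigma$.

## V. Fastest synchronization with a constant gain

### A. A bound for every gain

We first show that an empty arc limits the rate. The proof does not use a norm bound on $F$, since $S-\lambda F$ may be far from normal. It works with the Poisson integral of the closed-loop spectrum instead.

**Lemma 2.** Let $F\in\mathbb C^{r\times r}$ and $\varepsilon>0$ satisfy $\rho(S-\lambda F)\le e^{-\varepsilon}$ on $[\alpha,\beta]$. Then $\varepsilon\le\eta$ and $\varepsilon\le C\eta^2/\Delta$.

*Proof.* Define
$$\lambda(\varphi)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}2\cos\varphi,\qquad M(\varphi)=e^\varepsilon\big(S-\lambda(\varphi)F\big).$$
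The function $\operatorname{tr}M(\varphi)^k$ is a trigonometric polynomial of degree at most $k$, bounded by $r$ on the real line. By (F2) and the identity $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$,
$$\rho(M(\varphi))\le e^{|\operatorname{Im}\varphi|}.\tag{5}$$
Since $M(\mathrm i\eta)=e^\varepsilon S$, this gives $\varepsilon\le\eta$.

Put $a=\Delta/4\le\pi/2$. If $4\eta>a$, the second claim follows from the first, so assume $4\eta\le a$. After multiplying $S$ and $F$ by a number of modulus one, the eigenvalues of $S$ are $e^{\mathrm i\theta_j}$ with $2a\le|\theta_j|\le\pi$.

*Step 1: two positive harmonic functions.* Write $\zeta=\theta+\mathrm iy$. For $y>|\operatorname{Im}\varphi|$, let
$$U(\zeta,\varphi)=\operatorname{Re}\operatorname{tr}\big[(I+e^{\mathrm i\zeta}M(\varphi))(I-e^{\mathrm i\zeta}M(\varphi))^{-1}\big].$$
By (5), $U$ is well defined and positive. It is harmonic in each variable and even in $\varphi$. Put $V(\zeta)=U(\zeta,0)$ and
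$$W(\zeta)=\sum_j\frac{\sinh y}{\cosh y-\cos(\theta+\theta_j)}.$$
Then $U(\zeta,\mathrm i\eta)=W(\zeta-\mathrm i\varepsilon)$. Apply (F3) to $U(\zeta,\cdot)$ on the disc $|\varphi|<y$. Only even powers occur, so
$$|W(\zeta-\mathrm i\varepsilon)-V(\zeta)|\le\frac{8\eta^2}{3y^2}V(\zeta)\qquad(y\ge2\eta).\tag{6}$$
Let $V_0=V(2\mathrm ia)$ and $Y=2a-\varepsilon\in[7a/4,2a]$. By (6), $V_0/2\le W(\mathrm iY)\le2V_0$. Hence (F4) gives
$$\int_{-a}^a(V+W)(\theta+\mathrm iy)\,d\theta\le CaV_0\qquad(0<y\le a).\tag{7}$$

*Step 2: averaging over the gap.* Let $\psi(\theta)=(1-\theta^2/a^2)^5$ on $[-a,a]$ and $\psi=0$ elsewhere. This function is four times continuously differentiable, and $|\psi^{(n)}|\le Ca^{-n}$ for $n\le4$. Define
$$f(y)=\int\psi(\theta)V(\theta+\mathrm iy)\,d\theta,\qquad g(y)=\int\psi(\theta)W(\theta+\mathrm iy)\,d\theta,$$
and $d(y)=g(y-\varepsilon)-f(y)$. By harmonicity, each pair of $y$-derivatives can be moved onto $\psi$. Thus (6) and (7) give
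$$|f''|,\,|g''|\le CV_0/a\quad\text{on }(0,a],\tag{8}$$
$$|d(y)|\le\frac{C\eta^2aV_0}{y^2},\qquad|d^{(4)}(y)|\le\frac{C\eta^2V_0}{a^3y^2}\quad\text{on }[2\eta,a].\tag{9}$$
Put $E=\eta^2V_0/a$, and let $q$ be the cubic Taylor polynomial of $d$ at $a$. On $[2\eta,a]$,
$$|d(y)-q(y)|\le\int_y^at^3|d^{(4)}(t)|\,dt\le CE.$$
The first bound in (9) now gives $|q|\le CE$ on $[a/2,a]$. Since $q$ is cubic, $|q|\le CE$ on $[0,a]$ as well. Therefore
$$|d(y)|\le CE\qquad(2\eta\le y\le a).\tag{10}$$

*Step 3: extrapolation to $y=0$.* By (8), $f$ and $f'$ extend continuously to $0$, and $f(0)\ge0$. Taylor's formula gives
$$2f(2\eta)-f(4\eta)\ge-CE.\tag{11}$$
The function $W$ is smooth near the real segment $[-a,a]$ and vanishes on it, so $g(0)=0$. For $|\theta|\le a\le|\theta_j|/2$ we have $1-\cos(\theta+\theta_j)\le C(1-\cos\theta_j)$. Consequently
$$g'(0)=\sum_j\int\frac{\psi(\theta)\,d\theta}{1-\cos(\theta+\theta_j)}\ge ca\sum_j\frac1{1-\cos\theta_j}\ge\frac{ca\,W(\mathrm iY)}{\sinh Y}\ge cV_0.$$
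Using (8) once more, we obtain
$$2g(2\eta-\varepsilon)-g(4\eta-\varepsilon)\le-c\varepsilon V_0+CE.\tag{12}$$
By (10), the left sides of (11) and (12) differ by at most $CE$. Hence $\varepsilon V_0\le CE$, that is, $\varepsilon\le C\eta^2/a$. ∎

### B. Design of the gain

The design looks for orthonormal vectors that the leader shifts into one another, as in a Rokhlin tower in ergodic theory. It then assigns one Chebyshev step size to each vector. The vectors come from a positive quadrature rule. Rules of this kind are known, and the following proof uses the argument of [12].

**Lemma 3.** Let $Z$ be a finite subset of the unit circle with all gaps in $[\delta,h]$, where $h\le2/3$. Let $m=\lfloor2/(3h)\rfloor$. There are weights $w_z\ge\delta/(4\pi)$ with
$$\sum_{z\in Z}w_z=1,\qquad\sum_{z\in Z}w_zz^l=0\quad(0<|l|<m).\tag{13}$$

*Proof.* Let $I_z$ be the arc of points nearest to $z$, so that $|I_z|\ge\delta$. For a real trigonometric polynomial $f$ of degree less than $m$, (F2) gives
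$$\sum_z\int_{I_z}|f-f(z)|\le\frac h2\|f'\|_1\le\frac13\|f\|_1.$$
It follows that $\|f\|_1\le\frac32\sum_z|I_z||f(z)|$, and then that
$$\Big|\int f-\sum_z|I_z|f(z)\Big|\le\frac12\sum_z|I_z||f(z)|.$$
By the Hahn–Banach theorem, the functional on the left equals $\sum_z|I_z|t_zf(z)$ for some real numbers $|t_z|\le1/2$. Take $w_z=|I_z|(1+t_z)/(2\pi)$. ∎

**Lemma 4.** Let $Z$, $m$ and $w$ be as in Lemma 3. Put $\Lambda=\operatorname{diag}(z)_{z\in Z}$, $p_0=(\sqrt{w_z})_{z\in Z}$ and $p_l=\Lambda^lp_0$. With $\mu_l$ from (4), define
$$F_Z=\Lambda\sum_{l=0}^{m-1}\mu_l^{-1}p_lp_l^*.\tag{14}$$
Then, for all $\lambda\in[\alpha,\beta]$,
$$\rho(\Lambda-\lambda F_Z)^2\le1-c\,\delta^3h^{-2}\tanh^2(m\eta).$$

*Proof.* By (13), the vectors $p_0,\dots,p_{m-1}$ are orthonormal. Put $t_l=1-\lambda/\mu_l$ and $t=P_m(\lambda)$. The matrix $\Lambda-\lambda F_Z$ sends $p_l$ to $t_lp_{l+1}$ for $l<m$. It agrees with $\Lambda$ on $\mathcal W=\{p_0,\dots,p_{m-1}\}^\perp$. Both $p_m$ and $\Lambda\mathcal W$ are orthogonal to $p_1,\dots,p_{m-1}$.

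If $t\ne0$, replace the basis vector $p_l$ by $p_l/(t_l\cdots t_{m-1})$ for $1\le l<m$. This shows that $\Lambda-\lambda F_Z$ is similar to
$$\Lambda\big(I-(1-t)p_0p_0^*\big).\tag{15}$$
By continuity, the two matrices have the same spectrum for every $\lambda$.

Let $f$ be a unit eigenvector of (15) with eigenvalue $\nu$, and put $b=p_0^*f$. Then
$$|\nu|^2=1-(1-t^2)|b|^2,\qquad(\Lambda-\nu I)f=(1-t)b\,p_1.\tag{16}$$
On $[\alpha,\beta]$ we have $1-t^2\ge\tanh^2(m\eta)$. It therefore suffices to show that $|b|^2\ge c\delta^3/h^2$.

For $z_0\in Z$, let $q(z)=m^{-1}\sum_{l<m}(z/z_0)^l$. By (13), $\sum_zw_z|q(z)|^2=1/m$. Since $q(z_0)=1$, every weight is at most $1/m$.

Now choose $z_0$ nearest to $\nu$, so that $|z-\nu|\ge|z-z_0|/2$ for all $z\in Z$. The separation of the points gives $\sum_{z\ne z_0}|z-z_0|^{-2}\le\pi^4/(12\delta^2)$. Hence (16) yields
$$\sum_{z\ne z_0}|f_z|^2\le\frac{16|b|^2}m\sum_{z\ne z_0}\frac1{|z-z_0|^2}\le\frac{144|b|^2}{m\delta^2}.\tag{17}$$
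It remains to bound $f_{z_0}$. By (13) and (16), $p_0^*\Lambda^lf=\nu^lb$ for $l<m$. Thus $\sum_z\sqrt{w_z}\,q(z)f_z=q(\nu)b$, where $|q(\nu)|\le1$. The Cauchy–Schwarz inequality and (17) give
$$\sqrt{w_{z_0}}\,|f_{z_0}|\le|b|\Big(1+\frac{12}{m\delta}\Big).$$
Since $w_{z_0}\ge\delta/(4\pi)$ and $m\ge1/(3h)$, we conclude that $1=\|f\|^2\le C|b|^2h^2/\delta^3$. ∎

The eigenvalues of a regular spectrum may be arbitrarily close together. We therefore split the spectrum into separated classes, in a way that respects conjugation.

**Lemma 5.** Let the spectrum of $S$ be $(\delta,Q)$-regular with $h:=20Q\delta\le2/3$. Then it has a partition into sets $Z_0=\bar Z_0$ and $Z_1,\bar Z_1,\dots,Z_J,\bar Z_J$, each of which has all its gaps in $[\delta,h]$.

*Proof.* Let $n$ be as in Definition 2 and $J=\lfloor Qn\rfloor+1$, so that $2\le J\le2Qn$. Any $J$ consecutive eigenvalues span an arc of length at least $\delta$.

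Let $\theta_1<\dots<\theta_p$ be the arguments of the eigenvalues that lie in $(0,\pi)$. Let $Z_0$ consist of the real eigenvalues and of the points $e^{\pm\mathrm i\theta_j}$ with $J\mid j$ and $j\le p-J$. List the unused arguments as $\vartheta_1<\vartheta_2<\cdots$. For $1\le l\le J$, let $Z_l$ consist of the points $\exp(\mathrm i(-1)^u\vartheta_{l+uJ})$ with $u\ge0$.

In each $Z_l$ with $l\ge1$, the absolute values of the arguments differ by at least $\delta$. The arguments $\theta_j$ used in $Z_0$ are at least $\delta$ away from one another, from $0$ and from $\pi$. Hence all gaps are at least $\delta$.

An open arc of length $h$ contains an arc of length $10Q\delta$ inside the open upper or lower half-circle. That arc contains at least $8Qn\ge4J$ eigenvalues. Among $4J$ consecutive ones, between one and four lie in $Z_0$. At least $2J$ others correspond to consecutive values $\vartheta_j$, and these meet every $Z_l$ and every $\bar Z_l$. Hence all gaps are at most $h$. ∎

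### C. Main result

**Theorem 6.** Let Assumption 1 hold and let $\kappa>1$.

1. For every $S$,
$$s(S,\kappa)\le C\min\{\sqrt\kappa,\,1/\Delta\}.$$
2. If the spectrum of $S$ is $(\delta,Q)$-regular, then
$$s(S,\kappa)\ge c\,Q^{-4}\min\{\sqrt\kappa,\,1/\delta\}.$$

In particular, for $Q$-regular spectra, $s(S,\kappa)$ equals $\min\{\sqrt\kappa,1/\Delta\}$ up to factors that depend only on $Q$.

*Proof.* Recall that $\log(1/\sigma)=\log\cosh\eta$. If $\kappa\le2$, Lemma 2 gives $1\le s\le\eta/\log\cosh\eta\le C$, and both claims follow. For $\kappa\ge2$ we have
$$2/\sqrt\kappa\le\eta\le3/\sqrt\kappa,\qquad c\eta^2\le\log\cosh\eta\le\eta^2/2.$$
The first claim is then Lemma 2.

If $\max\{\delta,\eta\}>1/(60Q)$, the second claim follows from $s\ge1$. Otherwise, let $\delta'$ be the least integer multiple of $\delta$ with $\delta'\ge\eta$. Then $\delta'\le2\max\{\delta,\eta\}\le1/(30Q)$, and the spectrum is $(\delta',Q)$-regular.

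Partition the spectrum by Lemma 5 with $h=20Q\delta'$, and choose weights on each class by Lemma 3. We may arrange that $w_{\bar z}=w_z$, by copying the weights from $Z_l$ to $\bar Z_l$ and by averaging on $Z_0$. Choose an eigenbasis of $S$ in which conjugate eigenvalues have conjugate eigenvectors. In this basis, let $F$ be block diagonal with the blocks (14). Its entries satisfy $F_{\bar z\bar z'}=\overline{F_{zz'}}$, so $F$ is real in the original coordinates.

Since $m\ge1/(60Q\delta')$ and $\eta\le\delta'$, we have $\tanh(m\eta)\ge c\eta/(Q\delta')$. Lemma 4 gives $\gamma(S,\kappa)^2\le1-cQ^{-4}\eta^2/\delta'$. Therefore $s\ge cQ^{-4}/\delta'$, which proves the second claim. ∎

Apart from diagonalizing $S$, this design only requires solving the linear feasibility problems of Lemma 3.

**Corollary 7.** Let $r=2p$, and let $S$ have eigenvalues $e^{\pm\mathrm i\theta_j}$, where $\theta_1,\dots,\theta_p$ are independent and uniform on $(0,\pi)$. With probability tending to one as $r\to\infty$,
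$$c\min\{\sqrt\kappa,r/\log r\}\le s(S,\kappa)\le C\min\{\sqrt\kappa,r/\log r\}\quad\text{for all }\kappa>1.$$

*Proof.* Divide $(0,\pi)$ into $B=\lfloor p/(20\log p)\rfloor$ equal cells. By Chernoff's bound, with probability tending to one every cell contains between $p/(2B)$ and $2p/B$ of the angles. In that case the spectrum is $(2\pi/B,12)$-regular. The largest spacing of $p$ uniform points in $(0,1)$ is asymptotic to $(\log p)/p$ in probability [13]. Hence $\Delta\ge c(\log r)/r$ with probability tending to one. Now apply Theorem 6. ∎

**Remark 1.** The lower bound needs some regularity. Applying (F1) to $\operatorname{tr}(S-\lambda F)$ gives $\gamma(S,\kappa)\ge\sigma|\operatorname{tr}S|/r$. Adding more and more eigenvalues ever closer to $1$ therefore drives $s$ to $1$ for fixed $\kappa$, without increasing $\Delta$.

**Remark 2.** The speed-up relies on the network spectrum being real. Suppose that $\rho(S-\lambda F)\le\gamma_0$ on the whole disc with diameter $[\alpha,\beta]$. The maximum principle, applied to $\det(S-\lambda F)/\xi(\lambda)^r$ outside this disc, gives $\gamma_0\ge\sigma$.

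### D. Exact rates

We next determine the fastest leaders of each order. The gain in this case is the Chebyshev cycle of [7], [8], written as a constant matrix.

**Proposition 8.** We have $\gamma(S,\kappa)\ge(\cosh r\eta)^{-1/r}$. Equality holds if and only if the eigenvalues of $S$ are equally spaced.

*Proof.* The inequality is (F1) applied to $\det(S-\lambda F)$.

$(\Leftarrow)$ The characteristic polynomial of $S$ is $z^r\mp1$. After a real change of basis, $S$ is a signed cyclic shift. Take $F=S\operatorname{diag}(\mu_0^{-1},\dots,\mu_{r-1}^{-1})$, with $m=r$ in (4). Then $(S-\lambda F)^r=\pm P_r(\lambda)I$.

$(\Rightarrow)$ Write $\gamma=(\cosh r\eta)^{-1/r}$. Along a minimizing sequence of gains, the coefficients of the characteristic polynomial of $(S-\lambda F)/\gamma$ are bounded on $[\alpha,\beta]$. A subsequence therefore converges to
$$\chi(z,\lambda)=z^r+b_1(\lambda)z^{r-1}+\dots+b_r(\lambda),\qquad\deg b_j\le j.$$
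Its roots lie in the closed unit disc for $\lambda\in[\alpha,\beta]$, and $\chi(\cdot,0)$ is the characteristic polynomial of $S/\gamma$. By (F1), $b_r=\pm T_r(\xi)$.

At points of $[\alpha,\beta]$ where $|b_r|<1$, the Schur–Cohn transform
$$\frac{\chi(z,\lambda)-b_rz^r\chi(1/z,\lambda)}{z(1-b_r^2)}$$
is monic and has its roots in the closed unit disc. Its coefficients $(b_j-b_rb_{r-j})/(1-b_r^2)$, $0<j<r$, are thus bounded.

All $2r$ zeros of $1-b_r^2$, counted with multiplicity, lie in $[\alpha,\beta]$. Hence $1-b_r^2$ divides $b_j-b_rb_{r-j}$. The latter has degree less than $2r$, so $b_j=b_rb_{r-j}$. Comparing degrees gives $b_{r-j}=0$ for $0<j<r$. The eigenvalues of $S$ are therefore equally spaced. ∎

**Proposition 9.** Let $r=2$, and let $S$ have eigenvalues $e^{\pm\mathrm i\theta}$ with $0<\theta<\pi$. Then $\gamma(S,\kappa)^2$ is the unique root $g\in(0,\sigma^2)$ of
$$(\sigma^2-g)\big(1-(2-\sigma^2)g\big)=(1-\sigma^2)^2\,g\sin^2\theta.\tag{18}$$
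The optimum is attained, and $s(S,\kappa)\to1+\sin\theta$ as $\kappa\to\infty$.

*Proof.* The difference of the two sides of (18) is quadratic in $g$ and has opposite signs at $0$ and $\sigma^2$. So $g$ is well defined. Put
$$u=\sqrt{\frac{1-g}{g(1-\sigma^2)}},\qquad v=\frac{\cos\theta}{u\sqrt g}.$$
Then $u^2>1/g$ and $|v|<1$. Equation (18) says that $(u^2-1)(u^2-1/g)=\sin^2\theta/g$. This gives
$$u^2+v^2=1+1/g,\qquad\sigma^2u^2+v^2=2.$$
In particular, $\xi_0=v/(\sigma u)$ lies in $(-1,1)$.

A real polynomial $z^2-tz+d$ has its roots in the closed unit disc if and only if $d\le1$ and $1+d\pm t\ge0$. For the open disc, the inequalities are strict. Define
$$t_*=2\sigma uv\,\xi,\qquad d_*=\sigma^2u^2\xi^2+v^2-1.$$
Then $1+d_*\pm t_*=(\sigma u\xi\pm v)^2$. Moreover, $d_*\le1$ on $[-1,1]$, with equality at $\pm1$. At $\lambda=0$, the values of $t_*$ and $d_*$ are the trace and determinant of $S/\sqrt g$.

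*Attainment.* We may take $S$ to be the rotation by $\theta$. For
$$F=\begin{bmatrix}f_1+f_3&-f_2\\f_2&f_1-f_3\end{bmatrix},$$
the matrix $S-\lambda F$ satisfies
$$\operatorname{tr}=2(\cos\theta-\lambda f_1),\qquad\det-\tfrac14\operatorname{tr}^2=(\sin\theta-\lambda f_2)^2-\lambda^2f_3^2.$$
Equate these with $\sqrt g\,t_*$ and $g(d_*-t_*^2/4)$. Since $\sin\theta\ne0$, this determines real values of $f_1$, $f_2$ and $f_3^2$. At $\xi=\xi_0$, the polynomial $z^2-t_*z+d_*$ has the real root $1$, so $d_*-t_*^2/4\le0$ there. This forces $f_3^2\ge0$. Thus a real gain with rate $\sqrt g$ exists.

*Optimality.* Suppose that some gain has a smaller rate. Let $t$ and $d$ be the trace and determinant of $(S-\lambda F)/\sqrt g$. They agree with $t_*$ and $d_*$ at $\xi=1/\sigma$, so
$$t-t_*=(1/\sigma-\xi)\ell_0,\qquad d-d_*=(1/\sigma-\xi)(\ell_1+\ell_2\xi)$$
for some real $\ell_0,\ell_1,\ell_2$. The inequality $d<1$ at $\xi=\pm1$ gives $\ell_1<0$. The inequalities $1+d\pm t>0$ at $\xi=\mp\xi_0$ give $\ell_1\mp\ell_2\xi_0\pm\ell_0>0$, and hence $\ell_1>0$. This is a contradiction.

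*The limit.* Write $\sigma^2=1-\omega$ and $g=1-s'\omega$. Here $s'>1$, and $s'\le2$ by Proposition 8. Equation (18) becomes
$$(s'-1)(s'-1+s'\omega)=(1-s'\omega)\sin^2\theta.$$
As $\omega\to0$, we get $s'\to1+\sin\theta$ and $s/s'\to1$. ∎

**Proposition 10.** If $r\ge2$, then $s(S,\kappa)>1$ for every $\kappa>1$.

*Proof.* Over the reals, $S$ is similar to a direct sum of rotations, possibly the block $\operatorname{diag}(1,-1)$, and at most one scalar block $\pm1$. By Propositions 8 and 9, each block of order two admits a rate below $\sigma$. Replacing $S$ by $-S$ if necessary, it remains to treat $S=\operatorname{diag}(1,S_2)$ with $S_2$ a rotation.

Choose $F_2$ such that $M_2(\lambda)=S_2-\lambda F_2$ has spectral radius below $\sigma$ on $[\alpha,\beta]$. The matrices
$$R_\alpha=\alpha(\sigma I-M_2(\alpha))^{-1},\qquad R_\beta=\beta(-\sigma I-M_2(\beta))^{-1}$$
have positive and negative trace, respectively, so they differ. Choose real vectors $p,q$ and a real number $b$ with $p^\top R_\alpha q<b<p^\top R_\beta q$. Consider
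$$F(t)=\begin{bmatrix}2/(\alpha+\beta)+tb&tp^\top\\q&F_2\end{bmatrix}.$$
At $t=0$, all eigenvalues of $S-\lambda F(t)$ have modulus below $\sigma$, except for the simple eigenvalues $\sigma$ at $\lambda=\alpha$ and $-\sigma$ at $\lambda=\beta$. By the Schur complement formula, their derivatives with respect to $t$ are
$$\alpha(p^\top R_\alpha q-b)<0,\qquad\beta(p^\top R_\beta q-b)>0.$$
These signs persist for nearby $\lambda$ and $t$. For small $t>0$, the spectral radius is therefore below $\sigma$ near both endpoints. By continuity, it also stays below $\sigma$ on the rest of the interval. ∎

### E. Data-driven synchronization at a prescribed rate

The optimal rate enters the data-based conditions of [1] as one additional inequality.

**Proposition 11.** The data are informative for output synchronization at rate $\gamma_0\in(0,1)$ if and only if the following three statements hold:

1. each $X_{i-}$ has a right inverse with $\rho(X_{i+}X_{i-}^\dagger)<\gamma_0$;
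2. the equations (3) have solutions $M_i$;
3. $\gamma(S,\kappa)<\gamma_0$.

*Proof.* $(\Rightarrow)$ Statement 3 follows from (2) and Section II-B. Statement 2 follows from Proposition 1(b). Taking $x_r=0$ and all $v_i=0$ shows that $\rho(A_i+B_iK_i)<\gamma_0$ on $\Sigma_i$. Statement 1 then follows from Proposition 1(a), applied to the rescaled data $\gamma_0^{-k}x_i(k)$ and $\gamma_0^{-k}u_i(k)$.

$(\Leftarrow)$ Choose $F$ with rate below $\gamma_0$. As in [1], put $K_i=U_{i-}X_{i-}^\dagger$, $\Pi_i=X_{i-}M_i$ and $\Gamma_i=U_{i-}M_i$. For every system in $\Sigma_i$, the error $\tilde x_i=x_i-\Pi_iv_i$ satisfies
$$\tilde x_i(k+1)=X_{i+}X_{i-}^\dagger\tilde x_i(k)-\Pi_i\big(e_i(k+1)-Se_i(k)\big),$$
$$y_i-y_r=(C_i+D_iK_i)\tilde x_i+Re_i.$$
Together with (2), this is a block triangular system. Its spectral radius is below $\gamma_0$, uniformly on $\mathcal N$. ∎

## VI. Illustrative example

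Take $[\alpha,\beta]=[0.015,1.5]$, so that $\kappa=100$. For the leader in the example of [1], Proposition 8 gives the optimal gain:
$$S=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad F\approx\begin{bmatrix}0&4.3016\\0.7797&0\end{bmatrix}.$$
The table compares this leader with others. The values are computed from Lemma 2 and Propositions 8 and 9.

| Case | Rate | Speed-up |
|---|---|---|
| Any leader, best scalar gain | 0.980 | 1 |
| Rotation by $\pi/6$, optimal gain | 0.971 | 1.47 |
| Leader of [1], optimal gain | 0.962 | 1.96 |
| Cyclic shift of order 12, optimal gain | 0.866 | 7.18 |
| Bound $e^{-\eta}$ for all leaders | 0.818 | 10.03 |

For the cyclic shift of order 12, the decay exponent of (2) is about seven times that of the best scalar gain. The controller states and the messages are the same in both cases.

## VII. Conclusions and future work

On undirected networks with a known spectral interval, the best rate of protocol (1) depends on how the leader's eigenvalues are spread over the unit circle. The speed-up over the scalar gain is at most of order $\min\{\sqrt\kappa,1/\Delta\}$, and this order is attained for regular spectra. The optimal rate is explicit for leaders of order two and for equally spaced eigenvalues.

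For strongly clustered spectra the two bounds of Theorem 6 do not match, and Remark 1 shows that $\Delta$ alone cannot determine the answer there. Our rates are also asymptotic. Fast gains can be large, and we have not studied their transients or their sensitivity to noise.
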